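# Following the central path requires O(Γ log² m) rank one updates, where Γ is the net increase of the barrier

Claude

*Autonomous unpublished manuscript*

An interior point method with partial updating makes a rank one update whenever one of its $m$ slacks has changed by a fixed factor. We show that this happens $O(\Gamma\log^2m)$ times on any arc of the central path of a linear program, where $\Gamma$ is the net increase of the logarithmic barrier between the ends of the arc. This is at most $O(\log^2m)$ times the cost of the best route between the same ends, if a route pays for the $m$ initial entries of its diagonal scaling and for each later change of an entry. The factor $\log^2m$ is best possible in the worst case, even if arbitrary rank one updates are allowed and the path is known in advance. The upper bound holds for the iterates of Vaidya's algorithm, with $O(m)$ additional updates and $O(1)$ more per iteration. It extends to the analytic centers of nested polytopes and to the slack matrix of a semidefinite program.

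*Key words:* Linear programming, central path, partial updating, amortized complexity, Rademacher–Menshov inequality.

## 1. Introduction

Consider the problem

$$\max\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax\ge b,$$

with $m$ constraints and $n$ variables. Throughout, $c\ne0$ and the feasible set $P$ is bounded and has interior points.

Path following methods solve linear systems in a matrix $A^{\mathrm T}DA$, where the diagonal entry $D_{ii}$ approximates the inverse square of the $i$th slack. Karmarkar [10] observed that $D_{ii}$ need only be reset when it has become wrong by a constant factor. Each reset is a rank one update. Vaidya [17] and Gonzaga [6] obtained algorithms with $O(mL)$ resets, where $L$ measures the size of the input. The count is found by adding up the relative changes of the slacks over all steps. Later schemes that safeguard or batch the updates [2, 4, 12] also start from the lengths of the steps.

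An algorithm that knew its final point could move to it along a straight line. Every slack would then be monotone, and no reset would ever be undone. We ask *how many of the resets made along the central path are wasted by comparison*. To our knowledge this has not been studied. Since a slack can oscillate, there is no evident reason why the ends of an arc should control the work done between them.

We show that they do. Suppose that the barrier parameter grows by a factor $e^T$ on an arc, and that the barrier grows by $\Gamma$. Always $\Gamma\le mT$. The classical count is $O(mT)$, and using the true length of the arc improves it to $O(\sqrt{m\Gamma T})$. We prove the bound

$$O\big(\Gamma\log^2(2\min\{m,\,mT/\Gamma\})\big),$$

and we show that its order is attained. It is never worse than the earlier bounds, and it can be smaller than $mT$ by a factor of order $m/\log^2m$. For example, if $b$ is random with polynomially bounded densities and the slacks are polynomially bounded, the $mL$ resets of [17] fall in expectation to $m+(n+\sqrt m)L$, up to logarithmic factors.

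These are bounds on the number of updates. We do not improve the worst-case running time of linear programming, for which see [8].

Section 2 sets up the problem and compares it with earlier work, and Section 3 states the bounds. Sections 4 and 5 prove the upper bounds. Section 6 treats the algorithm of [17], Section 7 proves the lower bound, and Section 8 treats semidefinite programs.

## 2. An overview

Let $s_i(x)=a_i^{\mathrm T}x-b_i$ be the $i$th slack, and let $H(x)=\sum_ia_ia_i^{\mathrm T}/s_i(x)^2$. For $t>0$ let $x(t)$ maximize $t\,c^{\mathrm T}x+\sum_i\ln s_i(x)$, and write $s(t)=s(x(t))$. For an arc $t_0\le t\le t_1$ of this *central path* put

$$T=\ln\frac{t_1}{t_0},\qquad \Gamma=\sum_i\ln\frac{s_i(t_0)}{s_i(t_1)},\qquad \Lambda=\sum_i\Big|\ln\frac{s_i(t_0)}{s_i(t_1)}\Big|.$$

A *route* is a continuous curve in the interior of $P$. A *$\delta$-schedule* cuts a route into finitely many closed pieces and gives each piece a matrix $B$ with $e^{-2\delta}H(x)\preceq B\preceq e^{2\delta}H(x)$ on that piece. Its cost is the sum of the ranks of the differences of consecutive matrices.

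A *diagonal* $\delta$-schedule uses $B=A^{\mathrm T}DA$ with $e^{-2\delta}\le D_{ii}s_i^2\le e^{2\delta}$, and pays one unit for each change of an entry. The *lazy rule* starts with $D_{ii}=s_i^{-2}$ and restores this equality whenever $\ln s_i$ has moved by $\delta$.

Let $\mathrm{OPT}_\delta$ be the least cost of a diagonal $\delta$-schedule on any route from $x(t_0)$ to $x(t_1)$. One value of $D_{ii}$ serves a range of $\ln s_i$ of length $2\delta$, and the slacks are monotone on a segment. Hence

$$\Lambda/(2\delta)-m\le\mathrm{OPT}_\delta\le\Lambda/\delta.\tag{2.1}$$

Let $u$ map an ordered set into $\mathbb R^m$. A *$\delta$-jump* of $u_i$ is an interval at whose ends $u_i$ differs by at least $\delta$. Let $J_\delta(u)$ be the sum over $i$ of the largest number of $\delta$-jumps of $u_i$ that overlap at most in endpoints. The lazy rule makes at most $J_\delta(\ln s)$ resets.

The upper bound rests on an analogy with orthogonal series. The squared distance between $\ln s(t)$ and $\ln s(t')$, suitably truncated, is at most the increase of the barrier from $t$ to $t'$. This increase is additive over consecutive arcs, like the squared norm of a block of an orthogonal series. Each slack jumps at its own times, and passing to common times costs the factor $\log^2m$ of the Rademacher–Menshov theorem. For the lower bound we steer the central path of a simplex through a prescribed sequence of slack vectors, in which a logarithmic dip travels repeatedly round a cycle of constraints.

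Several ingredients are borrowed.

- The dyadic decomposition is that of Rademacher and Menshov, and the logarithmic profile is modelled on Menshov's example [11]. There are versions of their inequality for additive majorants [14], for square variation [13] and for operators [5]. Dyadic time scales also appear in the update rule of [12].
- Identity (4.1) below is standard. It is Lemma 4 of [17] in another form, and it underlies the near monotonicity of slacks used in [1, 8, 18].
- Steering the path with repeated constraints is due to Deza, Nematollahi and Terlaky [3].

The closest comparisons of the central path with other routes concern iterations. The primal-dual path is within a constant factor of the shortest route in the barrier metric [16], and the primal path is within a factor $O(m^{1/4})$, up to an additive term [15]. An instance-wise bound on iterations is given in [1]. Such an argument by length cannot give our result: Section 7 exhibits arcs with $\Lambda=O(m)$ on which the total variation of $\ln s$ is $\Omega(m^{1.1})$.

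## 3. The bounds

All implied constants are absolute. Put $\ell=\log_2(2\min\{m,mT/\Gamma\})$. Lemma 1 below shows that $\ell\ge1$.

**Theorem 1.** *On every arc of the central path, and for every $\delta>0$,*

$$J_\delta(\ln s)=O\big(\Gamma(1+\ell/\delta)^2\big).$$

Since $\Gamma\le\Lambda$, it follows from (2.1) that for $\delta\le1$ the lazy rule makes $O(\delta^{-1}\log^2m)\cdot(\mathrm{OPT}_\delta+m)$ resets. The bound in terms of $\log m$ holds much more generally.

**Theorem 2.** *Let $s^0,\dots,s^K\in\mathbb R^m$ be positive vectors such that*

$$\sum_is^l_i/s^k_i\le m\qquad\text{whenever }k\le l.\tag{3.1}$$

*Let $\Gamma=\sum_i\ln(s_i^0/s_i^K)$. Then $J_\delta(\ln s)=O\big(\Gamma(1+\log(2m)/\delta)^2\big)$ for every $\delta>0$, whatever the value of $K$.*

If $s^k$ maximizes $\sum_i\ln s_i$ over the $k$th set of a decreasing sequence of convex sets, then (3.1) follows from first order optimality. Taking the sets $\{z: 0\le z\le Ax-b^k\text{ for some }x\}$ covers the analytic centers of a polytope whose constraints are tightened in any order. The theorem also limits the well-known failure of monotonicity of the Nash bargaining solution [9].

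**Theorem 3.** *Let $m\ge16$, and let $x^0,\dots,x^I$ be iterates of the algorithm of [17]. Put $\bar\Lambda=m+\sum_i|\ln(s_i(x^0)/s_i(x^I))|$. The number of resets is*

$$O\Big(I+\bar\Lambda\log^2\big(2+\min\{m,\sqrt m\,I/\bar\Lambda\}\big)\Big).$$

*In exact arithmetic these iterations therefore take $O(mn^2+mnI+n^2\bar\Lambda\log^2m)$ operations.*

**Theorem 4.** *Let $N$ be a sufficiently large integer and let $1/N\le\delta\le(\ln N)/13$. There is an $m_0\le3N^{10}$ with the following property. For every multiple $m$ of $m_0$, some linear program with $m$ constraints has an arc with $T\le N^5$ and $21m\le\Gamma\le\Lambda\le33m$ on which every $\delta$-schedule, diagonal or not, costs*

$$\Omega(m\,\delta^{-2}\log^2N).$$

Here $\ell=O(\log N)$. So Theorem 1 is sharp in its dependence on $m$, on $mT/\Gamma$, and on $\delta$ in the stated range. For $m=m_0$ and $\delta\le1$, the ratio $\delta^{-1}\log^2m$ against $\mathrm{OPT}_\delta+m$ is attained.

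Two lemmas carry the upper bounds. Let

$$\psi(v)=e^v-1-v,\qquad\chi(v)=\psi(-|v|).$$

**Lemma 1.** *Let $0<t<t'$, $r_i=s_i(t')/s_i(t)$ and $G=-\sum_i\ln r_i$. Then $\sum_ir_i\le m$, $\ 0<G\le m\ln(t'/t)$, and*

$$\sum_i\chi(\ln r_i)\le\min\{1,\ln(t'/t)\}\,G.$$

A dyadic interval of *level* $j$ is an interval $[k2^{-j},(k+1)2^{-j}]\subseteq[0,1]$. The increment of $u_i$ over an interval $U$ is written $\Delta_Uu_i$.

**Lemma 2.** *Let $0\le j_0\le j_1$, and let $u$ map the multiples of $2^{-j_1}$ in $[0,1]$ into $\mathbb R^m$. Suppose that for $j_0\le j\le j_1$,*

$$\sum_{U\text{ of level }j}\ \sum_i\chi(\Delta_Uu_i)\le e_j^2\,\Gamma,\qquad 0<e_j\le1.$$

*If $\sigma\ge2\sum_je_j$, then $J_\delta(u)\le m(2^{j_0}-1)+\Gamma(1+\sigma/\delta)^2$.*

We prove Lemma 1 in Section 4. Section 5 proves Lemma 2 and deduces Theorems 1 and 2.

## 4. The barrier as a potential

The function $\chi$ is even and convex, increases with $|v|$, and is at most $\psi$. Moreover

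$$\chi(v)\ge\frac{v^2}{2+|v|},\qquad\chi(\gamma v)\le\gamma^2\chi(v)\quad(\gamma\ge1).$$

The first inequality is equivalent to $\tanh(|v|/2)\le|v|/2$. The second holds because $\chi(v)/v^2=\int_0^1(1-y)e^{-y|v|}\,dy$.

At $x(t)$ we have $tc+\sum_ia_i/s_i(t)=0$. Therefore every point $z$ satisfies

$$\sum_i\frac{s_i(z)}{s_i(t)}=m-t\,c^{\mathrm T}(z-x(t)).\tag{4.1}$$

Also, any positive numbers $r_1,\dots,r_m$ with $\sum_ir_i\le m$ satisfy

$$\sum_i\chi(\ln r_i)\le\sum_i(r_i-1-\ln r_i)\le-\sum_i\ln r_i.\tag{4.2}$$

**Proof of Lemma 1.** Put $g=c^{\mathrm T}(x(t')-x(t))$. Applying (4.1) at $t$ and at $t'$ gives

$$\sum_ir_i=m-tg,\qquad\sum_i1/r_i=m+t'g.\tag{4.3}$$

Hence $\sum_i(r_i+1/r_i-2)=(t'-t)g$. Since $c\neq0$, the points $x(t)$ and $x(t')$ differ, so the $r_i$ are not all $1$ and $g>0$. Thus $\sum_ir_i\le m$ and $G\ge\sum_i(1-r_i)=tg>0$. It follows that

$$\sum_i(r_i+1/r_i-2)\le(t'/t-1)\,G.\tag{4.4}$$

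By (4.2), $\sum_i\chi(\ln r_i)\le G$. If $\ln(t'/t)\le1$, then $t'/t-1\le2\ln(t'/t)$. Since $2\chi(\ln r)\le r+1/r-2$, inequality (4.4) supplies the other half of the minimum.

Finally, let $\rho=e^{G/m}>1$. By (4.3), $t'\sum_i r_i+t\sum_i1/r_i=m(t+t')$. The inequality of the means gives $t'/\rho+t\rho\le t+t'$, and hence $\rho\le t'/t$. □

Dividing the arc finely and applying (4.4) and the Cauchy–Schwarz inequality bounds the total variation of $\ln s$ by $\sqrt{m\Gamma T}$. This is the estimate by length quoted in Section 1.

## 5. Amortizing the number of jumps

**Proof of Lemma 2.** Fix for each $i$ a family of non-overlapping $\delta$-jumps of $u_i$. In each family at most $2^{j_0}-1$ jumps have a multiple of $2^{-j_0}$ in their interior. Discard these.

A remaining jump lies within one interval of level $j_0$. It is therefore a union of non-overlapping dyadic intervals $U$, at most two from each of the levels $j_0,\dots,j_1$. Write $e_U=e_j$ when $U$ has level $j$. Then

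$$\frac\delta\sigma\le\sum_U\frac{e_U}\sigma\cdot\frac{|\Delta_Uu_i|}{e_U},\qquad\sum_U\frac{e_U}{\sigma}\le1.$$

Since $\chi$ is convex and $\chi(0)=0$,

$$\chi(\delta/\sigma)\le\sum_U\frac{e_U}\sigma\,\chi\Big(\frac{\Delta_Uu_i}{e_U}\Big)\le\sum_U\frac{\chi(\Delta_Uu_i)}{\sigma e_U}.$$

Sum this over all remaining jumps. Each pair $(i,U)$ occurs at most once, so the right sides total at most $\sum_je_j\Gamma/\sigma\le\Gamma/2$. The number of remaining jumps is thus at most $\Gamma/(2\chi(\delta/\sigma))\le\Gamma(1+\sigma/\delta)^2$. □

**Proof of Theorem 2.** Put $\Gamma_k=\sum_i\ln(s^0_i/s^k_i)$. By (4.2),

$$\sum_i\chi\big(\ln(s^l_i/s^k_i)\big)\le\Gamma_l-\Gamma_k\qquad(k\le l).\tag{5.1}$$

So $\Gamma_k$ is nondecreasing, and we may assume that $\Gamma>0$.

Let $h=\chi(\delta/4)$. Let $j_1$ be the least $j\ge0$ with $2^{-j}\Gamma\le h$, and let $j_0=\max\{0,j_1-\lceil\log_2m\rceil\}$. Then $m(2^{j_0}-1)\le2\Gamma/h$.

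For a multiple $\tau$ of $2^{-j_1}$ in $[0,1]$, let $k(\tau)$ be the last index $k$ with $\Gamma_k\le\tau\Gamma$, and put $u(\tau)=\ln s^{k(\tau)}$. On each level the right sides of (5.1) telescope. So Lemma 2 applies with $e_j=1$ and $\sigma=2\lceil\log_2m\rceil+2$.

Given $k$, round $\Gamma_k/\Gamma$ up to a grid point $\tau$. Then $k(\tau)\ge k$ and $\Gamma_{k(\tau)}-\Gamma_k\le h$. By (5.1), $\|u(\tau)-\ln s^k\|_\infty\le\delta/4$. Rounding preserves order, so

$$J_\delta(\ln s)\le J_{\delta/2}(u)\le2\Gamma/h+\Gamma(1+2\sigma/\delta)^2.$$

As $1/h\le32/\delta^2+4/\delta$, the theorem follows. □

**Proof of Theorem 1.** By Lemma 1, any finite sequence of points taken in order along the arc satisfies (3.1). Theorem 2 then gives the bound with $\log(2m)$ in place of $\ell$.

For the other bound put $u(\tau)=\ln s(t_0e^{\tau T})$ for $0\le\tau\le1$. By continuity, finitely many $\delta$-jumps can be shrunk to $\delta/2$-jumps whose ends are multiples of $2^{-j_1}$, for any large $j_1$. The increase of the barrier is additive, so Lemma 1 gives the hypothesis of Lemma 2 with $e_j^2=\min\{1,2^{-j}T\}$.

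Let $j_0$ be the least $j\ge0$ with $m2^j\ge\Gamma$. Then $m(2^{j_0}-1)\le2\Gamma$ and $2^{-j_0}T\le mT/\Gamma$. At most $1+\log_2(mT/\Gamma)$ of the levels $j\ge j_0$ have $e_j=1$. The other $e_j$ sum to less than $1/(1-2^{-1/2})<3.5$. We may therefore take $\sigma=2\log_2(mT/\Gamma)+9$, whatever the value of $j_1$. □

## 6. The iterates of the algorithm

We recall what is needed from [17]. For $m\ge16$, the algorithm keeps a point $x^k$ near the maximizer $\omega^k$ of $\sum_i\ln s_i(x)+m\ln(c^{\mathrm T}x-\beta^k)$, and sets

$$\beta^{k+1}=\beta^k+(c^{\mathrm T}x^k-\beta^k)/(30\sqrt m).$$

It resets $D_{ii}$ to $s_i(x^k)^{-2}$ when the two differ by a factor greater than $1.1$. Inequality (4.1) and Lemmas 1 and 6 of [17] give, respectively,

$$\sum_i\Big(\frac{s_i(x^k)}{s_i(\omega^k)}-1\Big)^2\le\frac19,\qquad c^{\mathrm T}x^k-\beta^k\le1.1\,(c^{\mathrm T}\omega^k-\beta^k),$$

$$0\le c^{\mathrm T}(\omega^{k+1}-\omega^k)\le\beta^{k+1}-\beta^k.$$

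We have $\omega^k=x(\tau_k)$ with $\tau_k=m/(c^{\mathrm T}\omega^k-\beta^k)$. The inequalities above imply

$$\|\ln s(x^k)-\ln s(\tau_k)\|_2\le\tfrac12,\qquad1\le\tau_{k+1}/\tau_k\le1+0.04/\sqrt m.\tag{6.1}$$

**Proof of Theorem 3.** Let $\delta_0=\frac12\ln1.1$. Each reset of $D_{ii}$ after the first closes a $\delta_0$-jump of $\ln s_i(x^k)$.

Call $(i,k)$ *bad* if $|\ln s_i(x^k)-\ln s_i(\tau_k)|>\delta_0/3$. By (6.1) there are $O(1)$ bad pairs for each $k$, and each is an end of at most two of these jumps. A jump with no bad end is a $\delta_0/3$-jump on the central path. By Theorem 1 the number of resets is

$$O(m+I+\Gamma\ell^2),\tag{6.2}$$

where $\Gamma$ and $\ell$ refer to the arc $[\tau_0,\tau_I]$.

By (6.1), $mT\le\sqrt m\,I$ and $\Gamma\le\bar\Lambda$. Hence

$$\ell\le\log_2\big(2\min\{m,\sqrt mI/\bar\Lambda\}\big)+\log_2(\bar\Lambda/\Gamma).$$

Since $\Gamma\log^2(\bar\Lambda/\Gamma)=O(\bar\Lambda)$, the stated count follows. The first inverse takes $O(mn^2)$ operations, each reset takes $O(n^2)$, and the rest of an iteration takes $O(mn)$ [17, Section 6]. □

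The next lemma shows that $\Gamma$ is small unless many constraints pass very near the optimum.

**Lemma 3.** *Let $x^*$ be optimal and let $Z=\{i:s_i(x^*)=0\}$. On every arc,*

$$\Gamma\le|Z|\,T+2m+\sum_{i\notin Z}\ln\frac{s_i(t_0)}{s_i(x^*)}.$$

**Proof.** By (4.3) we have $t_0g\le m$, and so $\sum_it_0s_i(t_0)/(t_1s_i(t_1))\le2m$. By (4.1), $\sum_is_i(x^*)/s_i(t_1)\le m$. Apply $\ln y\le y-1$ to the terms of the first sum with $i\in Z$ and to those of the second with $i\notin Z$, and add. □

**Corollary.** *Fix $A$, $c$ and a number $L$. Let the $b_i$ be independent, with densities at most $\phi$. Suppose that almost surely $P$ has interior points and all slacks on $P$ are at most $\bar s$. Then a run of at most $\sqrt m\,L$ iterations makes an expected number of resets that is*

$$O\big(\sqrt m\,L+(nL+m\ln(2+\phi\bar s))\log^2m\big).$$

**Proof.** Let $x^*$ be the lexicographically least optimum. Any $n+1$ rows of $A$ are dependent, so almost surely $|Z|\le n$.

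If $s_i(x^*)>0$, then by convexity $x^*$ is also the lexicographically least optimum of the program without constraint $i$. That point does not depend on $b_i$. Hence $\Pr[0<s_i(x^*)\le\varepsilon]\le\phi\varepsilon$.

The expected contribution of $i$ to the sum in Lemma 3 is thus at most $\int_0^\infty\min\{1,\phi\bar se^{-y}\}\,dy=O(\ln(2+\phi\bar s))$. Now use (6.2) and $T\le L$. □

## 7. A linear program that attains the bound

### 7.1. The slack vectors

Given $N$ and $\delta$ as in Theorem 4, put

$$\alpha=\frac{6\delta}{\ln(N/2)}\le\frac12,\qquad\kappa=\frac{24\alpha^2}N,\qquad R=\lceil\alpha^{-2}\rceil,\qquad M=RN.$$

Then $24\le\kappa M\le30$ and $M\le N^4$. For $d\in\mathbb Z_N$ let $|d|$ be its cyclic distance from $0$. Define

$$p_i^k=(1+|k-i|)^\alpha e^{-\kappa k},\qquad i\in\mathbb Z_N,\quad0\le k\le M.$$

**Lemma 4.** *If $k\le l$, then $\sum_ip^l_i/p_i^k\le N$.*

**Proof.** Let $q=l-k\ge1$ and $v_d=\ln\big((1+|d+q|)/(1+|d|)\big)$. The substitution $d\mapsto-d-q$ changes the sign of $v_d$. Hence

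$$\sum_ip_i^l/p_i^k=e^{-\kappa q}\sum_d\cosh(\alpha v_d).$$

Comparing power series gives $\cosh(\alpha v)-1\le4\alpha^2(\cosh(v/2)-1)$. If $e^{|v|}\le1+y$, then

$$\cosh(v/2)-1\le\frac{(\sqrt{1+y}-1)^2}{2\sqrt{1+y}}\le\tfrac12\min\{y^2,\sqrt y\}.$$

For $v_d$ we may take $y=q/\mu$, where $\mu=1+\min\{|d|,|d+q|\}$. Each value of $\mu$ arises from at most four values of $d$, and

$$\sum_{\mu\le q}\sqrt{q/\mu}+\sum_{\mu>q}q^2/\mu^2\le3q.$$

So $\sum_d\cosh(\alpha v_d)\le N+24\alpha^2q\le Ne^{\kappa q}$. □

### 7.2. The program

Put $W=N^9$ and $Q=2WN^2$. The variables are $z_1,\dots,z_M$ and $y_{iw}$, for $i\in\mathbb Z_N$ and $1\le w\le W$. Write $z_0=1-\sum_{j\ge1}z_j$ and $p_i(z)=\sum_{j=0}^Mz_jp_i^j$. The program is

$$\begin{array}{lll}\max&-\sum_{j=0}^MQ^{-2j}z_j\\ \text{s.t.}&z_j\ge0,&0\le j\le M,\\ &p_i(z)+y_{iw}\ge0,\quad p_i(z)-y_{iw}\ge0,&i\in\mathbb Z_N,\ 1\le w\le W.\end{array}$$

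It has $m_0=2NW+M+1$ constraints. By symmetry $y=0$ on the central path. The principal block of $H$ belonging to $y$ is then diagonal, with entries $2/p_i(z)^2$. Put $t_{(k)}=Q^{2k-1}$.

**Lemma 5.** *At $t=t_{(k)}$ the central path satisfies $|\ln(p_i(z)/p_i^k)|\le N^{-5/2}$ for all $i$.*

**Proof.** Let $r_i=p_i(z)/p_i^k$ and $\varepsilon=\sum_{j<k}z_j$. Apply (4.1) to the point whose only nonzero coordinate among the $z_j$ and $y_{iw}$ is $z_k=1$. This gives

$$2W\sum_i\frac1{r_i}+\frac1{z_k}=m_0+\frac1Q-\sum_jQ^{2(k-j)-1}z_j.$$

Hence $2W\sum_i(1/r_i-1)\le M+1-Q\varepsilon$.

Every ratio $p_i^j/p_i^k$ is at most $e^{30}\sqrt N\le N$. Using this for $j<k$, and Lemma 4 for $j\ge k$, gives $\sum_i(r_i-1)\le N^2\varepsilon$. Multiplying by $2W$ and adding, we obtain

$$\sum_i(\ln r_i)^2\le\sum_i(r_i+1/r_i-2)\le\frac{M+1}{2W}\le N^{-5}.\qquad\square$$

### 7.3. Arbitrary updates

For positive definite $X$ and $Y$, let $\lambda(X,Y)$ list the logarithms of the eigenvalues of $X^{-1}Y$ in decreasing order. Put $d_p(X,Y)=\|\lambda(X,Y)\|_p$. Clearly

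$$d_1(X,Y)\le d_\infty(X,Y)\operatorname{rank}(X-Y).\tag{7.1}$$

The following facts are known, and we include the short proof.

**Lemma 6.** *Let $X,Y,Z$ be positive definite. Then $\sum_i|(\log X-\log Y)_{ii}|\le d_1(X,Y)$. For $p=1,\infty$,*

$$\|\lambda(X,Z)-\lambda(Y,Z)\|_p\le d_p(X,Y).$$

*In particular $d_1$ and $d_\infty$ satisfy the triangle inequality.*

**Proof.** The case $p=\infty$ follows from the minimax principle. For the rest, diagonalize $X$ and $Y$ by one congruence, take the larger entry in each position, and transform back. The result $V$ satisfies $V\succeq X$, $V\succeq Y$ and

$$\ln\frac{\det V}{\det X}+\ln\frac{\det V}{\det Y}=d_1(X,Y).$$

The logarithm is operator monotone, so the diagonal of $\log V-\log X$ is nonnegative. By the minimax principle, so is the vector $\lambda(X,Z)-\lambda(V,Z)$. The entries of each sum to $\ln(\det V/\det X)$. The same holds for $Y$, and both claims follow by passing through $V$. □

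**Proof of Theorem 4.** First let $m=m_0$, and take the arc from $t_{(0)}$ to $t_{(M)}$. It has $T=2M\ln Q\le N^5$.

Since $N$ divides $M$, Lemma 5 shows that the logarithm of each of the $2NW$ slacks $p_i\pm y_{iw}$ falls in all by between $22$ and $32$. Applying (4.1) as in Lemma 5 gives $1\le1/z_j\le m_0+t$ for every $j$. The slacks $z_j$ therefore contribute $O(M^2\ln Q)=o(m)$ to $\Lambda$. Thus $21m\le\Gamma\le\Lambda\le33m$.

Fix $i$. From an index $k\equiv i+\lfloor N/2\rfloor$ to the next index congruent to $i$, the value $\ln p_i^k$ falls by at least $\alpha\ln(N/2)=6\delta$. There are at least $R-1$ disjoint stretches of this kind. On each of them, by Lemma 5, $\ln p_i(z)$ falls by at least $4\delta$.

Now take any $\delta$-schedule, and let $X$ be the $y$-block of its current matrix. By operator monotonicity, the diagonal entry of $\log X$ indexed by $(i,w)$ is within $2\delta$ of $\ln(2/p_i(z)^2)$. It therefore rises by at least $8\delta-4\delta$ on each stretch. So the diagonal of $\log X$ has total variation at least $4\delta NW(R-1)$.

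Two consecutive matrices of the schedule both approximate $H$ at the point where their pieces meet. Their $y$-blocks are thus within $4\delta$ in $d_\infty$. By (7.1) and Lemma 6, each unit of rank contributes at most $4\delta$ to the variation. The cost is therefore at least

$$NW(R-1)\ge\frac m3\cdot\frac3{4\alpha^2}=\frac{m\ln^2(N/2)}{144\,\delta^2}.$$

For a multiple of $m_0$, take a Cartesian power of the program and add the objectives. The central path is the product of the paths, and the same argument applies. □

We record three consequences.

1. With $\delta=1/N$ and $m=m_0$, the total variation of $\ln s$ is at least $8\delta NW(R-1)=\Omega(m^{1.1})$, although $\Lambda=O(m)$.
2. Theorem 2 is already attained in order by the vectors $p^k$ themselves.
3. The algorithm of [17] incurs the loss. By (4.4), (6.1) and Lemma 1, $\ln s$ moves by at most $0.04$ on $[\tau_k,\tau_{k+1}]$. The algorithm's matrices therefore form a $1$-schedule on the central path. On the program with $\delta=1$ and $m=m_0$, its iterations make $\Omega(m\log^2m)$ resets in crossing an arc whose ends are joined by a segment that needs $O(m)$.

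## 8. Semidefinite programs

Let $S(x)$ be a symmetric $m\times m$ matrix depending affinely on $x$. Assume that $\{x:S(x)\succeq0\}$ is bounded and contains a point with $S(x)\succ0$. Let $x(t)$ maximize $t\,c^{\mathrm T}x+\ln\det S(x)$, write $S(t)=S(x(t))$, and put

$$\Gamma=\ln\det S(t_0)-\ln\det S(t_1).$$

Identity (4.1) holds with $\operatorname{tr}(S(t)^{-1}S(z))$ on the left. Lemma 1 therefore holds, with the same proof, for the eigenvalues $r_i$ of $S(t)^{-1}S(t')$.

We keep an approximation $\tilde S$ by resetting eigenvalues, as in [7]. Start with $\tilde S=S(t_0)$. Whenever $\tilde Sv=\rho Sv$ with $\rho=e^{\pm\delta}$ and $v^{\mathrm T}Sv=1$, add $(1-\rho)Svv^{\mathrm T}S$ to $\tilde S$. This maintains $d_\infty(S,\tilde S)\le\delta$. For diagonal $S$ it is the lazy rule, so by Theorem 4 the next bound is sharp.

**Theorem 5.** *For $0<\delta\le1$ this rule makes $O(\Gamma\ell^2/\delta^2)$ rank one updates on any arc.*

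**Proof.** There are no longer fixed coordinates whose jumps can be counted. We construct instead a nearby sequence of matrices of small $d_1$-length, and charge the updates to it.

Parametrize the arc by $[0,1]$ in one of two ways.

- Linearly in $\ln t$. Take $j_0$, $e_j$ and $\sigma$ as in the proof of Theorem 1, and $j_1$ large.
- Linearly in the barrier. Take $j_0$, $j_1$, $e_j$ and $\sigma$ as in the proof of Theorem 2, but with $h=\chi(\delta/20)$.

Choose the way with the smaller $\sigma$, so that $\sigma=O(\ell)$. For a dyadic interval $U$, let $S_U$ be the value of $S$ at its left end. In either case $m(2^{j_0}-1)=O(\Gamma/\delta^2)$, and $d_\infty(S_U,S)\le\delta/20$ throughout each interval $U$ of level $j_1$. By Lemma 1, the sum of $\sum_i\chi(\lambda_i)$ over the pairs of ends of the intervals of level $j$ is at most $e_j^2\Gamma$. We also use the following consequence of convexity:

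$$(|v|-\theta)_+\le\chi(v)/\chi'(\theta)\le2\chi(v)/\theta\qquad(0<\theta\le1).\tag{8.1}$$

Put $\theta_j=\delta e_j/(10\sigma)$ and $\Theta_j=\theta_{j_0+1}+\dots+\theta_j\le\delta/20$. For each $U$ of level $j$ we define $Y_U$ with $d_\infty(Y_U,S_U)\le\Theta_j$. At level $j_0$ let $Y_U=S_U$.

If $U$ has level $j>j_0$ and parent $U'$, diagonalize $Y_{U'}$ and $S_U$ by one congruence. Obtain $Y_U$ by moving each entry of the former as little as possible to within a factor $e^{\Theta_j}$ of the latter. By Lemma 6 and (8.1),

$$d_1(Y_{U'},Y_U)=\sum_i\big(|\lambda_i(Y_{U'},S_U)|-\Theta_j\big)_+\le\sum_i\big(|\lambda_i(S_{U'},S_U)|-\theta_j\big)_+\le\frac2{\theta_j}\sum_i\chi\big(\lambda_i(S_{U'},S_U)\big).$$

The right side vanishes for a left child. For a right child it refers to the two ends of its sibling. These distances therefore total at most $\sum_j2e_j^2\Gamma/\theta_j\le10\sigma^2\Gamma/\delta$. By (8.1) with $\theta=\delta$, the distances between consecutive matrices of level $j_0$ total at most $m\delta(2^{j_0}-1)+2\Gamma/\delta=O(\Gamma/\delta)$.

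Let $Y$ equal $Y_U$ while the path crosses the interval $U$ of level $j_1$. Then $d_\infty(Y,S)\le\delta/10$ throughout. Visiting these intervals in order uses each edge of the dyadic trees at most twice. So $Y$ has total $d_1$-length $O(\Gamma\ell^2/\delta)$.

Consider the potential

$$\Phi=\operatorname{tr}(Y^{-1}\tilde S)-\ln\det(Y^{-1}\tilde S)-m=\sum_i\psi\big(\lambda_i(Y,\tilde S)\big)\ge0,$$

which is initially zero. All the $\lambda_i(Y,\tilde S)$ lie in $[-1.1\delta,1.1\delta]$, where $|\psi'|\le3\delta$. By Lemma 6, replacing $Y$ by the next matrix $Y'$ raises $\Phi$ by at most $3\delta\,d_1(Y,Y')$. The total rise is $O(\Gamma\ell^2)$.

An update of $\tilde S$ divides its determinant by $\rho$. Put $q=v^{\mathrm T}SY^{-1}Sv$, so that $|\ln q|\le\delta/10$. The update changes $\Phi$ by

$$(1-\rho)q+\ln\rho=-\psi(\ln\rho)+(1-\rho)(q-1)\le-\frac{\delta^2}3+(1.72\,\delta)(0.106\,\delta)\le-\frac{\delta^2}7.$$

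There are consequently $O(\Gamma\ell^2/\delta^2)$ updates. □
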